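# Announced Verification in Repeated Crowdsensing of a Linear Gaussian System: $N/\ln N$, $N^{2/3}$, or One Check

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator pays a strategic sensor to track an observable linear Gaussian system with invertible dynamics for $N$ stages. Measurements are costly and private, so the sensor may fabricate them. The operator can verify the current state at a cost, but must announce each verification in advance. Both parties are risk neutral, full effort is efficient, and the operator commits to a contract whose total payment is nonnegative and at most proportional to $N$.

We show that the amount of verification needed to approach the first best is determined by the spectral radius $\rho$ of the dynamics. It is $\Theta(N/\ln N)$ if $\rho<1$, it is $\Theta(N^{2/3})$ if $\rho=1$, and it is a single verification if $\rho>1$. The operator's optimal loss is, respectively, $\Theta(N/\ln N)$, $\Theta(N^{2/3})$ and $O(\ln N)$. Reputation-based contracts attain these bounds for any length of notice. The two lower bounds hold for all randomized, history-dependent contracts once the notice exceeds a constant times $\ln N$ and $N^{1/3}$, respectively.

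## I. Introduction

An operator who delegates sensing to a self-interested party needs some access to the truth, and this access is expensive. Dobakhshari, Naghizadeh, Liu and Gupta [1] ask how far a reputation can replace verification when the interaction is repeated. In a two-stage game, they find that a linearly weighted reputation reduces the verification frequency but also reduces the operator's payoff. They leave longer horizons and other reputation functions open. The underlying question is how much verification a long sensing task requires.

In [1], the stages are linked only through payments, and a verification reveals the effort of one stage. In a tracking task, the stages are also linked by the quantity being measured. A look at the true state says something about all earlier reports. The sensor can exploit the same link, since a few measurements help him invent plausible values for the others. This paper determines which effect prevails.

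We take verification to mean an independent observation of the current state, such as a site visit or a reading from a reference instrument. Such checks often cannot be kept secret, and there is evidence that monitored parties adapt to known schedules [4]. We therefore let the sensor learn of each verification beforehand. He can then be honest around every verification, and any incentive at the other stages must come from the dynamics.

Costly verification has been studied since [2], [3], and the timing of inspections is the subject of [5], [6]. In those models, an inspection concerns the agent's own income, quality or conduct. The closest work on strategic sensing of a linear system is [7], where effort is chosen once and a trusted second sensor is available at every stage. The contracts of [8] use a hypothesis test to motivate a choice between two controllers. In [9], the correlation of a binary Markov state across locations serves as a source of monitoring.

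In the security literature, [10] shows that authenticating data at intermittent times, known to the attacker, bounds the error that a stealthy attack can cause. Dynamic watermarking [11] exposes false measurements through secret inputs, and [12] measures stealth by Kullback–Leibler (KL) divergence. These papers concern the damage an attacker can do, rather than the cost of inducing effort. We know of no earlier result that determines the verification requirement from the dynamics.

Our main contribution is the following classification, under the assumptions of Section II.

| Dynamics | Verifications needed for loss $o(N)$ | Optimal loss | Notice assumed in the lower bound |
|---|---|---|---|
| $\rho<1$ | $\Theta(N/\ln N)$ | $\Theta(N/\ln N)$ | at least $c\ln N$ |
| $\rho=1$ | $\Theta(N^{2/3})$ | $\Theta(N^{2/3})$ | at least $cN^{1/3}$ |
| $\rho>1$ | one | $O(\ln N)$ | none |

The exponent $2/3$ is the same for random walks, undamped oscillators and chains of integrators. For an unstable system, one noisy observation at a known final date disciplines the entire history.

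The contracts combine promised-utility accounting [13] with a bounded Gaussian score of a standard type [14]. The lower bounds construct a counterfeit data stream in real time. They use the comparison of linear normal experiments [15] in a sequential form, following the idea of [16], and the decay of inverses of band matrices [17]. The new step is to show that sparse measurements contain as much information as a full stream with an almost undetectable bias.

Section II gives the model, Section III the results, and Section IV some open questions. The longer proofs are in the Appendix.

## II. Model and preliminaries

An operator (she) hires a sensor (he) for stages $k=1,\dots,N$. The state $s_k\in\mathbb R^n$ and the full-effort measurement $y_k$ satisfy
$$
s_k=As_{k-1}+w_k,\qquad y_k=Hs_k+v_k .
$$
All noise vectors are independent standard Gaussians. Any positive definite covariances reduce to this case by a change of coordinates. Let $\rho$ be the spectral radius of $A$.

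**Assumption 1.** The pair $(A,H)$ is observable and $A$ is invertible.

The Kalman filter updates its error covariance by the map
$$
\mathcal F(X)=\big((AXA^\top+I)^{-1}+H^\top H\big)^{-1}.
$$
We use the following standard facts [18]. For an observable pair, this map is monotone, has a unique positive semidefinite fixed point $\Sigma$, and its iterates converge to $\Sigma$ from every positive semidefinite matrix. We start in steady state, with $s_0\sim\mathcal N(0,\Sigma)$.

Stage $k$ proceeds as follows.

1. The sensor privately chooses an effort $x_k\in[0,1]$ at cost $bx_k$, where $b>0$. He observes $o_k=\sqrt{x_k}\,y_k+\sqrt{1-x_k}\,v_k'$, with $v'_k$ fresh standard noise. This is a measurement of $Hs_k$ with precision $x_k$.
2. He sends a message containing a report of $(x_k,o_k)$ and anything else the contract requests.
3. If a verification is scheduled, the operator pays $C>0$ and observes $s_k$.
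4. The operator may send any message and announce future verifications. She may also do so at stage $0$.

The operator observes nothing else.

**Assumption 2 (notice $d\ge1$).** A verification at stage $k$ must be announced by the end of stage $\max\{k-d,k'\}$, where $k'$ is the stage of the preceding verification, or $0$ if there is none. Announcements are binding.

Thus the sensor always knows whether the next verification falls within $d$ stages, and if so, when.

A *contract* is a possibly randomized, history-dependent rule for the operator's messages, her announcements, and a final payment $P\in[0,hN]$, where $h>b$. She commits to it. With $K$ denoting the number of verifications, the utilities of the sensor and the operator are
$$
U^S=P-b\sum_k x_k,\qquad
U^P=\sum_k S(x_k)\,\mathcal I\{\text{report }k\text{ is true}\}-P-CK .
$$

**Assumption 3.** The benefit $S$ is continuous, increasing and concave, with $S(0)=0$. The surplus $S(x)-bx$ is maximized at $x=1$, and $S(1)>b$.

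The operator recommends a strategy subject to two constraints.

- *Incentive compatibility (IC):* the strategy is a best response, that is, it maximizes $\mathbb E[U^S]$ over all adaptive effort and reporting strategies.
- *Individual rationality (IR):* $\mathbb E[U^S]\ge0$. This follows from IC, because $P\geq 0$ and zero effort is available.

Her *loss* relative to the first best is $L=N(S(1)-b)-\mathbb E[U^P]$, and her problem is
$$
\mathcal P:\qquad L_N^*=\inf\{L:\ \text{the contract and the recommended strategy satisfy IC}\}.
$$
Assumption 3 and IR give
$$
L\ \ge\ \mathbb E[U^S]+C\,\mathbb E[K]\ \ge\ C\,\mathbb E[K]. \tag{1}
$$

**Remark 1.** The utilities follow [1], without discounting. Unlike [1], verification reveals the state rather than the effort, it is announced and committed to, and the cap applies to the total payment.

**Remark 2.** Control inputs known to both parties can be added, since both can subtract their effect. The case $\rho>1$ therefore includes an unstable plant under stabilizing feedback.

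All parameters other than $N$ and $d$ are fixed. The constants $c>0$ and $\zeta\in(0,1)$ may change from line to line. They never depend on $N$, $d$, the stage, the strategy, or the block length $\ell$ introduced below.

## III. Main Results

We first construct a reputation and three contracts based on it. We then bound the effort that any contract can induce, and combine the two results.

### A. The reputation function

The operator judges a report by running a later verification backward in time. Put $\beta=1/\rho$ if $\rho\ge1$, and $\beta=\|A^{-1}\|>1$ if $\rho<1$.

**Proposition 1.** There are $f_0,f_1,\ldots\in\mathbb R^n$ with $A^\top f_j=f_{j-1}$, $|f_j|\le\beta^j$ and $H\Sigma f_0\ne0$.

*Proof.* If $\rho<1$, choose a unit vector $f_0$ with $H\Sigma f_0\neq0$, and set $f_j=(A^\top)^{-j}f_0$.

If $\rho\ge1$, take a complex unit vector $u$ with $A^\top u=\lambda u$ and $|\lambda|=\rho$. Let $\Pi=A\Sigma A^\top+I$, so that $\Sigma^{-1}=\Pi^{-1}+H^\top H$. If $H\Sigma u=0$, then $\Pi u=\Sigma u$. This gives $u^*\Sigma u=\rho^2u^*\Sigma u+1$, which is impossible. After multiplying $u$ by $i$ if necessary, take $f_j=\operatorname{Re}(\lambda^{-j}u)$. ∎

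At a verification, the operator publishes $z$, the state plus independent $\mathcal N(0,\kappa I)$ noise. She makes no other use of the state, so a noisy instrument would suffice. She then fixes the next verification date as a function of the public history. Let $\Sigma_k$ be the Kalman error covariance of $s_k$ given $y_1,\dots,y_k$ and the values $z$ published before stage $k$. It depends only on the verification dates.

At stage $k$, the sensor adds to his report a number $r_k$, his claimed estimate of $f_0^\top s_k$. Suppose the next verification is at stage $k+j$, with $j\ge0$, and produces $z$. Then
$$
Z_k:=f_j^\top z=f_0^\top s_k+(\text{independent Gaussian noise of variance }\nu_j),
$$
where $\nu_j=\sum_{i=1}^j|f_i|^2+\kappa|f_j|^2$. Set $\sigma_j^2=\sum_{i=0}^j\beta^{2i}$ and $V_k=f_0^\top\Sigma_kf_0+\nu_j$. The *score* of stage $k$ is
$$
X_k=\gamma\sigma_j^2\left[\exp\Big(-\frac{(Z_k-r_k)^2}{2\sigma_j^2}\Big)-\Big(1+\frac{V_k}{\sigma_j^2}\Big)^{-1/2}\right]. \tag{2}
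$$
We allow $r_k=\infty$, in which case the exponential is zero. After a verification at stage $t$, the *reputation* is
$$
R_t=R_0+bt+\sum_{k\le t}X_k. \tag{3}
$$

Call the sensor *honest* if he exerts full effort, reports truthfully, and sends his conditional mean of $f_0^\top s_k$ as $r_k$. Let $\mathcal G_k$ be generated by his private randomness, by $(y_i,v_i')_{i\le k}$, and by the values $z$ published through stage $k$. It contains everything he knows at the end of that stage.

**Proposition 2.** The constants $\kappa$ and $\gamma$ can be chosen so that, under every strategy,
$$
|X_k|\le\gamma\sigma_j^2,\qquad \mathbb E[X_k\mid\mathcal G_{k-1}]\le-2b(1-x_k).
$$
For an honest sensor, the conditional expectation is zero.

*Proof.* See Appendix.

### B. Choice of the verification schedule

For $\rho\le1$, the operator selects a period length $m$ at stage $t=0$ and after each verification. If $m\ge1$, she announces a verification at stage $t+m$. If $m=0$, the contract ends and she pays $R_t$. Below, $\eta>0$ is a sufficiently small constant.

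*Stable dynamics.* Take $R_0=N^{3/4}$, and let $m^*$ be the largest integer with $\gamma\sum_{j<m^*}\sigma_j^2\le N^{1/8}$. Use $m=\min\{m^*,N-t\}$ if $|R_t-R_0-bt|\le R_0/2$, and $m=0$ otherwise.

*Unit spectral radius.* Take $R_0=\sqrt N$. Let $D_t=hN-R_t-b(N-t)$ be the uncommitted part of the budget, and use
$$
m=\min\Big\{\big\lfloor(\eta R_t)^{1/3}\big\rfloor,\ \big\lfloor(\eta D_t^2/N)^{1/3}\big\rfloor,\ N-t\Big\}. \tag{4}
$$
While the budget permits, the time to the next verification grows as the cube root of the reputation.

*Unstable dynamics.* Take $R_0=(2/\eta)\ln N$. Verify only at stage $N$, and pay $R_N$ truncated to $[0,hN]$.

**Theorem 1.** Under Assumptions 1–3, for all large $N$ and every $d$, these contracts are feasible and have best responses with the following properties.

1. If $\rho<1$, then $\mathbb E[K]$ and $L$ are $O(N/\ln N)$.
2. If $\rho=1$, then $\mathbb E[K]$ and $L$ are $O(N^{2/3})$.
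3. If $\rho>1$, then $K=1$ and $L=O(\ln N)$.

In the first two cases, every best response exerts full effort until the contract ends. In the third, every best response satisfies $\mathbb E\sum_k(1-x_k)=O(1/N)$.

*Proof.* See Appendix.

The payment depends on the messages only through the numbers $r_k$. A truthful report of $(x_k,o_k)$ is therefore weakly optimal, which is all that IC requires. The effort guarantees do not depend on how ties are broken.

### C. Counterfeit measurements

Now let $\rho\le1$, and consider a block of stages $1,\dots,\ell$ with no verification. A counterfeit stream must have nearly the right joint law with the endpoints $\theta=(s_0,s_\ell)$, because the operator may learn about them outside the block.

We treat $\theta$ as a parameter. Given $\theta$, the measurements are Gaussian, with mean linear in $\theta$ and covariance independent of $\theta$. Their Fisher information matrices therefore do not depend on $\theta$.

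**Proposition 3.** Let $\rho\le1$, let $0<\varepsilon<1/7$, and let $\ell$ be large. There is a set $\mathcal R\subseteq\{1,\dots,\ell\}$ of at most $7\varepsilon\ell$ stages, including the last $n$, and an independent centered Gaussian process $\varphi$ with $\varphi_0=\varphi_\ell=0$, such that the following hold. The constants may depend on $\varepsilon$.

1. Given $s_0$, the KL divergence of $\big((y_t+H\varphi_t)_{t\le\ell},s_\ell\big)$ from $\big((y_t)_{t\le\ell},s_\ell\big)$ is at most $c/\ell^2$. It is zero if $\rho<1$.
2. Let $J_k$ be the information about $\theta$ in $(y_t)_{t\le k,\,t\in\mathcal R}$, and $\tilde J_k$ the information in $(y_t+H\varphi_t)_{t\le k}$. Then $\tilde J_k\preceq J_k+c\zeta^\ell I$ for every $k\le\ell$.

*Proof.* See Appendix.

The next statement turns this comparison into a strategy.

**Proposition 4.** Let $(Y_k)_{1\le k\le\ell}$ and $(\tilde Y_k)_{1\le k\le\ell}$ be Gaussian vector sequences, with means linear in $\theta$ and positive definite covariances independent of $\theta$. Some terms may be empty. Suppose their cumulative information matrices satisfy $\tilde J_k\preceq J_k+\tau I$ for all $k$. Then a causal randomized rule, not depending on $\theta$, transforms $(Y_k)$ and one independent initial observation $Y_0\sim\mathcal N(\sqrt\tau\,\theta,I)$ into a sequence with exactly the law of $(\tilde Y_k)$, for every $\theta$.

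*Proof.* See Appendix.

Define $\ell_N=\ln N$ if $\rho<1$, and $\ell_N=N^{1/3}$ if $\rho=1$.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\rho\le1$. For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. If $N$ is large and $d\ge\ell:=\lceil c_\varepsilon\ell_N\rceil$, then every best response to every contract satisfies
$$
\mathbb E\sum_k x_k\ \le\ \varepsilon N+\ell\,(\mathbb E[K]+1).
$$

*Proof.* See Appendix.

Apart from an $\varepsilon$ fraction of the horizon, one verification thus buys at most $O(\ell_N)$ stages of effort, whatever the reputation function.

### D. The optimal loss

**Theorem 3.** Let Assumptions 1–3 hold.

1. If $\rho\le1$, there is a constant $c_*$ such that, for $d\ge c_*\ell_N$,
$$
L_N^*=\begin{cases}\Theta(N/\ln N),&\rho<1,\\ \Theta(N^{2/3}),&\rho=1.\end{cases}
$$
An expected number of verifications of the same order is necessary and sufficient for loss $o(N)$.
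2. If $\rho>1$, then $L_N^*=O(\ln N)$ for every $d$, and one verification attains this bound. A contract that never verifies induces no effort.

*Proof.* The upper bounds are Theorem 1.

For $\rho\le1$, choose $\varepsilon\in(0,1/3)$ with $S(3\varepsilon)\le(S(1)-b)/2$, and apply Theorem 2. If $\mathbb E[K]<\varepsilon N/\ell$, then the average effort is at most $3\varepsilon$ for large $N$. Concavity gives $\mathbb E[U^P]\le NS(3\varepsilon)$, so $L\ge N(S(1)-b)/2$. Otherwise, (1) gives $L\ge C\varepsilon N/\ell$.

If the contract never verifies, the sensor can run any strategy on a simulated system and obtain the same payment distribution at no cost. A best response therefore has zero effort. ∎

*Role of the dynamics.* The factor $\sigma_j^2$ measures the noise in reconstructing the state $j$ stages before a verification. It grows exponentially for stable dynamics, grows linearly when $\rho=1$, and stays bounded along an unstable mode.

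When $\rho=1$, a period of length $m$ has score fluctuations of order at most $m^2$. The total variance is then at most of order $Nm^3$, which a budget of order $N$ can absorb if $m^3\lesssim N$. On the other side, counterfeiting $N/m$ blocks costs a divergence of order at most $N/m^3$. The two bounds meet at $m\asymp N^{1/3}$.

## IV. Conclusion

When verification is announced sufficiently early, the dynamics of the measured quantity determine how much of it a reputation can replace. A stable system needs verification at a nearly constant rate. A system with unit spectral radius needs order $N^{2/3}$ checks, and an unstable system needs one. In the first two cases, a scalar reputation attains the optimal loss up to a constant factor.

Several questions remain. Our lower bounds do not cover shorter notice, and we have not shown that the loss $O(\ln N)$ is tight for unstable systems. The contracts also rely on a known model and on full effort being efficient. Interior effort levels, unknown dynamics, and several sensors observing one system are natural next cases.

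## Appendix

### Proof of Proposition 2

A stage with a verification updates the covariance by $\mathcal F_\kappa(X)=(\mathcal F(X)^{-1}+I/\kappa)^{-1}$. This is also a Kalman covariance map, and $\mathcal F_\kappa\preceq\mathcal F$. Its fixed point therefore satisfies $\Sigma^{(\kappa)}\preceq\Sigma$. Every limit point of $\Sigma^{(\kappa)}$ as $\kappa\to\infty$ is a fixed point of $\mathcal F$, so $\Sigma^{(\kappa)}\to\Sigma$.

Both maps preserve the matrix interval $[\Sigma^{(\kappa)},\Sigma]$, so $\Sigma_k$ lies in this interval under every schedule. By Proposition 1, we can fix $\kappa$ so that $|H\Sigma_kf_0|^2\ge c_0>0$ always.

The effort $x_k$ and the lag $j$ are $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$ and $o_k$, the number $r_k$ is determined, and $s_k$ is Gaussian with covariance
$$
\big(\Sigma_k^{-1}-(1-x_k)H^\top H\big)^{-1}\succeq\Sigma_k+(1-x_k)\Sigma_kH^\top H\Sigma_k .
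$$
Hence $Z_k$ is conditionally Gaussian with variance at least $V_k+c_0(1-x_k)$.

For $Z\sim\mathcal N(\mu,V)$,
$$
\mathbb E\,e^{-(Z-r)^2/(2\sigma^2)}=(1+V/\sigma^2)^{-1/2}\,e^{-(\mu-r)^2/(2(\sigma^2+V))}.
$$
An honest sensor therefore has expected score zero, and under any strategy
$$
\mathbb E[X_k\mid\mathcal G_{k-1}]\le\gamma\sigma_j^2\Big[\Big(1+\tfrac{V_k+c_0(1-x_k)}{\sigma_j^2}\Big)^{-1/2}-\Big(1+\tfrac{V_k}{\sigma_j^2}\Big)^{-1/2}\Big].
$$
Since $\sigma_j\ge1$ and $\nu_j\le(1+\kappa)\sigma_j^2$, the ratio $(V_k+c_0)/\sigma_j^2$ is bounded. By the mean value theorem, the right side is at most $-c\gamma(1-x_k)$, with $c$ independent of $\gamma$. Take $\gamma=2b/c$. The bound on $|X_k|$ is immediate from (2). ∎

### Proof of Theorem 1

Each verification is announced at the preceding one or at stage $0$, so Assumption 2 holds for every $d$.

**Incentives when $\rho\le1$.** Let $T$ be the stage at which the contract ends. Then
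$$
U^S=R_0+\sum_{k\le T}\big(X_k+b(1-x_k)\big)-b\sum_{k>T}x_k .
$$
The event $\{k\le T\}$ belongs to $\mathcal G_{k-1}$. Proposition 2 therefore gives
$$
\mathbb E[U^S]\le R_0-b\,\mathbb E\sum_{k\le T}(1-x_k).
$$
Being honest until $T$ and idle afterward earns exactly $R_0$. This strategy is thus a best response, and every best response has full effort until $T$. Its loss is
$$
L=R_0+C\,\mathbb E[K]+(S(1)-b)\,\mathbb E[N-T]. \tag{5}
$$
It remains to check that $P\in[0,hN]$ under every strategy, and to bound (5) under honesty.

**Case I: $\rho<1$.** Since $\beta>1$, we have $m^*=\Theta(\ln N)$ and $K=O(N/\ln N)$. In each period, $R_t-R_0-bt$ changes by at most $N^{1/8}$. Its absolute value never exceeds $R_0/2+N^{1/8}$, so the payment is feasible for large $N$.

Under honesty this quantity is a martingale at the verification dates, with at most $N$ increments. Kolmogorov's inequality gives
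$$
\mathbb P(T<N)\le4N^{5/4}/R_0^2=4N^{-1/4}.
$$
By (5), $L=O(N/\ln N)$.

**Case II: $\rho=1$.** Here $\sigma_j^2=j+1$, so the scores of a period of length $m$ sum to at most $\gamma m^2$ in absolute value. Write $\Delta$ for the change over one period, and $R,D$ for the values at its start. Then $|\Delta R|\le(b+\gamma)m^2$ and $|\Delta D|\le\gamma m^2$. By (4), for small $\eta$,
$$
|\Delta R|\le \frac R2,\qquad(\Delta R)^2\le\frac{bmR}2,\qquad(\Delta D)^2\le\frac{mD^2}{4N}\le\frac{D^2}4 .
$$
For large $N$, $D_0=(h-b)N-\sqrt N>0$. Hence $R$ and $D$ stay positive under every strategy, which gives $0\le P\le hN$.

Under honesty, the conditional means of $\Delta R$ and $\Delta D$ are $bm$ and $0$. We use the inequality $1/(a+\Delta)\le1/a-\Delta/a^2+2\Delta^2/a^3$, valid for $|\Delta|\le a/2$, and Taylor's theorem for $R^{2/3}$. Conditionally on the start of the period,
$$
\mathbb E\,\Delta(1/R)\le0,\qquad
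\mathbb E\,\Delta(1/D)\le\frac{m}{ND},\qquad
\mathbb E\,\Delta(R^{2/3})\ge\frac{bm}{3R^{1/3}}. \tag{6}
$$
In particular, $1/R_t$ and $e^{-t/N}/D_t$ are supermartingales at the verification dates.

An early end requires $R<1/\eta$ or $D<\sqrt{N/\eta}$. The maximal inequality gives
$$
\mathbb P(T<N)\le\frac1{\eta R_0}+\frac{e\sqrt{N/\eta}}{D_0}=O(N^{-1/2}).
$$

We count the periods according to which term attains the minimum in (4).

- *First term.* Here $m\ge(\eta R)^{1/3}/2$. By (6), such a period increases $R^{2/3}$ by at least $b\eta^{1/3}/6$ in expectation, and no period decreases it in expectation. Since $R\le hN$, the expected number of these periods is $O(N^{2/3})$.
- *Second term.* Here $1/m\le2(N/\eta)^{1/3}D^{-2/3}$. Let $D_{(k)}$ be the value of $D$ at the start of the period containing stage $k$, or $D_T$ if $k>T$. Optional stopping gives $\mathbb E[1/D_{(k)}]\le e/D_0$. Charge $1/m$ to each stage of such a period. By Jensen's inequality, the expected number of these periods is at most $2N(N/\eta)^{1/3}(e/D_0)^{2/3}=O(N^{2/3})$.
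- *Third term.* There is at most one such period.

By (5), $L=O(N^{2/3})$.

**Case III: $\rho>1$.** The payment is feasible by construction. The sensor faces a finite-horizon decision problem with compact action sets $[0,1]$ and $\mathbb R\cup\{\infty\}$, a bounded continuous payoff, and weakly continuous Gaussian transitions. Backward induction gives a best response.

Extend (3) to all stages by
$$
R_t=R_0+bt+\sum_{k\le t}\mathbb E[X_k\mid\mathcal G_t].
$$
Let $\hat s_t=\mathbb E[s_t\mid y_1,\dots,y_t]$. Put $\xi_t=\hat s_t-A\hat s_{t-1}$ for $t<N$, and $\xi_N=z-A\hat s_{N-1}$. Each $\xi_t$ is a centered Gaussian with bounded covariance, independent of $\mathcal G_{t-1}$.

For $k<t$, the conditional mean of $Z_k$ changes at stage $t$ by $f_{t-k}^\top\xi_t$, and its conditional variance is deterministic. Since $\beta<1$, the numbers $\sigma_j$ are bounded, so $X_k$ is a uniformly bounded and uniformly Lipschitz function of $Z_k$. Consequently
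$$
\big|\mathbb E[X_k\mid\mathcal G_t]-\mathbb E[X_k\mid\mathcal G_{t-1}]\big|\le c\beta^{t-k}(1+|\xi_t|).
$$
Write $\Delta_t=R_t-R_{t-1}$. Summing over $k$ and using Proposition 2, we obtain, for every strategy,
$$
|\Delta_t|\le c(1+|\xi_t|),\qquad\mathbb E[\Delta_t\mid\mathcal G_{t-1}]\le b(2x_t-1). \tag{7}
$$

Let $\Phi(R)=\eta^{-1}\ln(1+e^{\eta R})$, with $\eta\le1$, and put $\pi_t=\Phi'(R_t)\in(0,1)$. We have $\Phi''=\eta\Phi'(1-\Phi')$ and $\Phi''(R+\Delta)\le e^{|\Delta|}\Phi''(R)$. Define
$$
e_t=x_t(1-\pi_{t-1})+(1-x_t)\pi_{t-1}\ \ge\ \pi_{t-1}(1-\pi_{t-1}).
$$
Taylor's theorem and (7) give, for small $\eta$,
$$
\mathbb E[\Phi(R_t)-\Phi(R_{t-1})\mid\mathcal G_{t-1}]-bx_t
\le-be_t+c\eta\,\pi_{t-1}(1-\pi_{t-1})\le-\tfrac b2e_t .
$$
Since $P\le\Phi(R_N)$ and $\Phi(R_0)\le R_0+N^{-2}/\eta$, every strategy satisfies
$$
\mathbb E[U^S]\le R_0+cN^{-2}-\tfrac b2\sum_t\mathbb E[e_t]. \tag{8}
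$$

Under honesty, $R_t-R_0-bt$ is a martingale. By (7) and Burkholder's inequality, its sixth moment at stage $N$ is $O(N^3)$. As $h>b$, this implies $\mathbb E(R_N-hN)^+=O(N^{-2})$. Honesty therefore earns at least $R_0-cN^{-2}$. By (8), every best response has $\sum_t\mathbb E[e_t]\le cN^{-2}$.

The bound on $\Phi''$ and (7) also give $\mathbb E|\pi_t-\pi_{t-1}|\le c\,\mathbb E[e_t]$. Since $1-\pi_0\le N^{-2}$, it follows that $\mathbb E[1-\pi_t]\le cN^{-2}$ for all $t$. Finally, $1-x_t\le e_t+(1-\pi_{t-1})$, so $\mathbb E\sum_t(1-x_t)\le c/N$.

Concavity gives $S(x)\ge xS(1)$. With truthful reports of $(x_k,o_k)$, we conclude that
$$
L\le\Phi(R_0)+C+c/N=O(\ln N).\qquad∎
$$

### Proof of Proposition 3

Put $a=\lfloor\varepsilon\ell\rfloor$ and $q=\lceil n/\varepsilon\rceil$. Let $\mathcal R$ consist of the stages $t\le3a$, the stages $t>\ell-2a$, and the stages with $(t\bmod q)<n$. Then $|\mathcal R|\le6\varepsilon\ell+n\le7\varepsilon\ell$. Define
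$$
I_1=(a,2a],\qquad I_2=(\ell-a,\ell],\qquad W_i=\sum_{t\in I_i}A^{\ell-t}(A^\top)^{\ell-t}\quad(i=1,2).
$$

**Step 1: powers of $A$.** For any set $E$ of $a$ consecutive integers in $[0,\ell]$, any $0\le i\le\ell$, and any $p\in\mathbb R^n$, we claim that
$$
|(A^\top)^ip|^2\le\frac c\ell\sum_{i'\in E}|(A^\top)^{i'}p|^2+c\zeta^i|p|^2. \tag{9}
$$
Decompose $p=\sum_\lambda p_\lambda$ along the generalized eigenspaces of $A^\top$. Up to constant factors, $|(A^\top)^ip|^2$ equals $\sum_\lambda|(A^\top)^ip_\lambda|^2$. The terms with $|\lambda|<1$ are at most $c\zeta^i|p|^2$.

A term with $|\lambda|=1$ is a nonnegative polynomial in $i$ of degree less than $2n$. Interpolate it at $2n$ points of $E$ with spacing $\lfloor a/(2n)\rfloor$. The Lagrange coefficients are bounded on $[0,\ell]$ by a constant. Averaging over $\lfloor a/(2n)\rfloor$ disjoint translates of these points proves (9).

Take $E=\{0,\dots,a-1\}$ and sum (9) over the exponents that occur in $W_1$. Since $W_2\succeq I$, we obtain $W_1\preceq cW_2$.

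**Step 2: the bias.** Let $M\geq 0$ be a constant, chosen in Step 5, with $M=0$ if $\rho<1$. For $g\in\mathbb R^n$, put
$$
u_t(g)=\sqrt{M/\ell}\;(A^\top)^{\ell-t}\times
\begin{cases}W_1^{-1/2}g,&t\in I_1,\\ -W_2^{-1}W_1^{1/2}g,&t\in I_2,\\ 0,&\text{otherwise.}\end{cases}
$$
Let $\varphi_0(g)=0$ and $\varphi_t(g)=A\varphi_{t-1}(g)+u_t(g)$. The contributions of $I_1$ and $I_2$ cancel at stage $\ell$, so $\varphi_\ell(g)=0$. Step 1 gives
$$
\sum_t|u_t(g)|^2\le cM|g|^2/\ell. \tag{10}
$$

The process in the statement is $\varphi(g)$ with $g$ standard Gaussian. The driving noise of $s+\varphi$ has covariance $I+\Gamma$, where $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le cM/\ell$. Its divergence from standard noise is
$$
\tfrac12\big(\operatorname{tr}\Gamma-\ln\det(I+\Gamma)\big)\le\tfrac14(\operatorname{tr}\Gamma)^2\le cM^2/\ell^2 .
$$
Since $\varphi_\ell=0$, the data processing inequality proves part 1.

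**Step 3: a variational comparison.** For a path $\mu$ with $(\mu_0,\mu_\ell)=\theta$, let $\mathcal E(\mu)=\sum_{t=1}^\ell|\mu_t-A\mu_{t-1}|^2$. Evaluate the conditional density of the measurements at zero, integrating out the hidden Gaussian variables. This gives
$$
\theta^\top J_k\theta=\min_\mu\Big[\mathcal E(\mu)+\sum_{t\le k,\,t\in\mathcal R}|H\mu_t|^2\Big]-\min_\mu\mathcal E(\mu),
$$
$$
\theta^\top\tilde J_k\theta=\min_{\mu,g}\Big[\mathcal E(\mu)+|g|^2+\sum_{t\le k}|H(\mu_t+\varphi_t(g))|^2\Big]-\min_\mu\mathcal E(\mu).
$$
From now on, $\mu$ minimizes the first bracket, and $\delta_t=\mu_t-A\mu_{t-1}$. Substituting $(\mu-\varphi(g),g)$ into the second bracket gives, for every $g$,
$$
\theta^\top(\tilde J_k-J_k)\theta\le\sum_{t\le k,\,t\notin\mathcal R}|H\mu_t|^2-2\sum_t\delta_t^\top u_t(g)+\sum_t|u_t(g)|^2+|g|^2. \tag{11}
$$
For $k\le3a$, the right side vanishes at $g=0$. Stage $\ell$ adds the same fixed term to both brackets. It therefore suffices to treat $3a<k<\ell$.

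**Step 4: localization of the minimizer.** Comparison with the path that vanishes at all interior stages shows that $|\delta_t|\le c|\theta|$ for all $t$. Put $p=\delta_\ell$. The first-order conditions after stage $k$ give $\delta_t=(A^\top)^{\ell-t}p$ for $t>k$. Write
$$
p_k=A^\top\delta_{k+1}=(A^\top)^{\ell-k}p,
$$
so that $|p|$ and $|p_k|$ are at most $c|\theta|$. The remaining first-order conditions read
$$
Q\,(\mu_1,\dots,\mu_k)=(A\mu_0,0,\dots,0,p_k),
$$
where $Q$ is the block tridiagonal matrix of the quadratic form
$$
|\mu_1|^2+\sum_{t=2}^k|\mu_t-A\mu_{t-1}|^2+\sum_{t\le k,\,t\in\mathcal R}|H\mu_t|^2 .
$$

Every window of $q+n$ stages contains $n$ consecutive stages of $\mathcal R$. By observability, for any argument of this form, $|\mu_t|^2$ is at most a constant times the terms indexed by $(t-q-n,t]$. For $t\le q+n$, the term $|\mu_1|^2$ takes the place of observability. Summing over $t$ gives $Q\succeq c^{-1}I$, and clearly $Q\preceq cI$.

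In the series $Q^{-1}=c^{-1}\sum_{i\ge0}(I-Q/c)^i$, the $i$-th term has block bandwidth $i$ and exponentially small norm. Hence the blocks of $Q^{-1}$ decay exponentially away from the diagonal, as in [17], and
$$
|\mu_t|\le c\zeta^t|\theta|+c\zeta^{k-t}|p_k|\qquad(1\le t\le k). \tag{12}
$$

**Step 5: choice of $g$.** Call a quantity *negligible* if it is at most $c\zeta^\ell|\theta|^2$. All stages outside $\mathcal R$ lie in $(3a,\ell-2a]$. If $k>\ell-a$, then (12) makes the first sum in (11) negligible, and we take $g=0$.

Suppose that $k\le\ell-a$. By (12), that sum is at most $c|p_k|^2$ plus a negligible term. If $\rho<1$, then $|p_k|^2$ is itself negligible, and we again take $g=0$.

If $\rho=1$, apply (9) with $i=\ell-k\geq a$ and with $E$ the set of exponents in $W_1$. The first sum in (11) is then at most $(c_1/\ell)\,p^\top W_1p$ plus a negligible term, where $c_1$ does not depend on $M$.

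For the other terms, note three facts. By (12), $\sum_{t\in I_1}|\delta_t|^2$ is negligible. By (10), $\sum_t|u_t(g)|^2\le|g|^2$ for large $\ell$. Since $I_2\subseteq(k,\ell]$,
$$
\sum_{t\in I_2}\delta_t^\top u_t(g)=-\sqrt{M/\ell}\;p^\top W_1^{1/2}g .
$$
Using $2|\delta_t^\top u_t|\le|\delta_t|^2+|u_t|^2$ on $I_1$, the last three terms of (11) total at most
$$
2\sqrt{M/\ell}\;p^\top W_1^{1/2}g+3|g|^2
$$
plus a negligible term. The minimum of this expression over $g$ is $-\frac M{3\ell}\,p^\top W_1p$. Choosing $M=3c_1$ proves part 2. ∎

### Proof of Proposition 4

Block Cholesky factorization transforms each sequence, causally and with a causal inverse, into independent observations
$$
U_k\sim\mathcal N(\Lambda_k\theta,I),\qquad\tilde U_k\sim\mathcal N(\tilde\Lambda_k\theta,I).
$$
Here $J_k=\sum_{i\le k}\Lambda_i^\top\Lambda_i$, and similarly for $\tilde J_k$.

Put $B_k=\tau I+J_k-\tilde J_k\succeq0$. We maintain a reserve $T_k\sim\mathcal N(B_k\theta,B_k)$, independent of the outputs so far and of the future inputs. Start with $T_0=\sqrt\tau\,Y_0$.

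At stage $k$, the sum $T_{k-1}+\Lambda_k^\top U_k$ has law $\mathcal N(B\theta,B)$, where $B=B_k+\tilde\Lambda_k^\top\tilde\Lambda_k$. Consider an independent pair $(\tilde U_k,T_k)$ with the desired laws. The statistic $\tilde\Lambda_k^\top\tilde U_k+T_k$ also has law $\mathcal N(B\theta,B)$. It is sufficient for $\theta$, because the likelihood ratio of the pair against $\theta=0$ is
$$
\exp\Big(\theta^\top(\tilde\Lambda_k^\top\tilde U_k+T_k)-\tfrac12\theta^\top B\theta\Big).
$$
The conditional law of the pair given this statistic therefore does not depend on $\theta$. Sample the pair from that law at the value $T_{k-1}+\Lambda_k^\top U_k$. It has the desired product law and is independent of the earlier outputs, which completes the induction. ∎

### Proof of Theorem 2

We may assume $\varepsilon<1/7$. Fix a contract and a best response $\psi$. We construct a deviation that produces a stream $y'$ and runs $\psi$ on it. When $\psi$ calls for effort $x$, the sensor gives it $\sqrt x\,y_k'+\sqrt{1-x}\,v_k''$, with fresh noise $v_k''$. He relays all messages between $\psi$ and the operator. If $y'=y$, this reproduces the law of play under $\psi$.

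**The stream.** Time is divided into segments. Suppose a segment has just ended at stage $t$, or $t=0$. Since $d\ge\ell$, the sensor knows which of the following cases holds.

- If a verification occurs in $(t,t+\ell]$, or if $t+\ell>N$, he takes every measurement at full effort and sets $y'=y$. The segment ends at the next verification or at stage $N$, whichever is first.
- Otherwise the next $\ell$ stages form a *block*. He measures at full effort on $t+\mathcal R$ and is idle elsewhere.

There are at most $K+1$ segments of the first kind, each of length at most $\ell$. His total effort is therefore at most
$$
7\varepsilon N+\min\{N,\ell(K+1)\}. \tag{13}
$$

Observability provides a linear estimate $\bar s_t$, based on $y_{t-n+1},\dots,y_t$, with $\mathbb E|s_t-\bar s_t|^2\le c$. For $t<n$, take $\bar s_t=0$. At the start of a block, the sensor has taken the measurements needed to compute $\bar s_t$. Within the block, he subtracts $HA^i\bar s_t$ from the measurement at stage $t+i$. The endpoint parameter becomes
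$$
\theta_t=(s_t-\bar s_t,\ s_{t+\ell}-A^\ell\bar s_t).
$$
Since $\|A^i\|\le c(1+i)^{n-1}$, we have $\mathbb E|\theta_t|\le c\ell^n$.

He applies the rule of Proposition 4 to the two experiments of Proposition 3, with $\tau=c\zeta^\ell$, and adds $HA^i\bar s_t$ back to the outputs. He does not have the initial observation $Y_0\sim\mathcal N(\sqrt\tau\,\theta_t,I)$, so he uses a standard Gaussian in its place.

**Comparison of laws.** The *transcript* consists of $y'$, the states at the ends of segments, the noises $v''$, and the random seeds of $\psi$ and the operator. Every verification occurs at the end of a segment, so the transcript determines $P$ and $K$.

First compare the deviation with an ideal version in which each block receives a genuine $Y_0$. Conditionally on the true trajectory $(s,y)$, couple the genuine and substitute observations for every possible starting time $t$. The total variation distance between the two transcripts is at most
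$$
\sum_t\sqrt\tau\;\mathbb E|\theta_t|\le cN\ell^n\zeta^{\ell/2}.
$$

Now consider the ideal version. Given the entire past, the outputs of a block and its final state have exactly the biased law in Proposition 3(1), started at $s_t$. This law depends on the past only through $s_t$, which is in the transcript. The other segments have the true conditional law. There are at most $N/\ell$ blocks, so the chain rule bounds the KL divergence from the transcript with $y'=y$ by $cN/\ell^3$. The divergence is zero if $\rho<1$.

By Pinsker's inequality, the transcript of the deviation and the transcript with $y'=y$ are at total variation distance at most
$$
cN\ell^n\zeta^{\ell/2}+c\sqrt{N/\ell^3}\;\mathcal I\{\rho=1\}.
$$
For $\ell=\lceil c_\varepsilon\ell_N\rceil$, with $c_\varepsilon$ and $N$ large, this is at most $\varepsilon$.

**Comparison of payoffs.** The payment lies in $[0,hN]$, and the second term of (13) lies in $[0,N]$. The deviation therefore earns at least
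$$
\mathbb E[P]-\varepsilon hN-b\big(8\varepsilon N+\ell(\mathbb E[K]+1)\big),
$$
where the expectations are under $\psi$. Since $\psi$ is a best response,
$$
\mathbb E\sum_kx_k\le(8+h/b)\,\varepsilon N+\ell(\mathbb E[K]+1).
$$
Rescaling $\varepsilon$ completes the proof. ∎
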